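\documentclass[12pt, letterpaper]{article}

\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\title{B-Stationary Limits of Smoothing Methods for Mathematical Programs with Complementarity Constraints without MPCC-LICQ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the parameters of a smoothing method for mathematical programs with complementarity constraints (MPCCs) can be steered so that its limits are B-stationary when MPCC-LICQ fails. The question comes from the Bounding Algorithm of Wang and Biegler, which adapts a shift in every smoothed constraint. First, we show that the answer is no. On one linear problem satisfying MPCC-MFCQ, every choice of smoothing factors, shifts, and symmetric strictly convex smoothing functions leaves local minimizers that approach a point with a feasible descent direction. Then, we add a vanishing logarithmic term for one member of each complementarity pair. For analytic data and under MPCC-MFCQ, limits of second-order points become KKT points of a branch prescribed in advance. Finally, we vary the members cyclically or at random. Whenever the iterates converge, their limit is then piecewise M-stationary, and hence B-stationary. The method solves only smooth nonlinear programs and never estimates the biactive set.
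\end{abstract}

\noindent
{\bf Keywords:} MPCCs; B-stationarity; Piecewise M-stationarity; Smoothing methods; Second-order conditions; O-minimal structures

\section{Introduction}

The subject of this paper is the mathematical program with complementarity constraints (MPCC)
\begin{equation}\label{mpcc}
\begin{aligned}
\min\quad &f(z)\\
{\rm s.t.}\quad &g(z)\le0,\quad h(z)=0,\\
&0\le G(z)\perp H(z)\ge0,
\end{aligned}
\end{equation}
with $C^2$ data $(f,g,h,G,H):\mathbb R^n\to\mathbb R^{1+n_g+n_h+2m}$. Write $I_g(z)=\{i\,|\,g_i(z)=0\}$. A feasible point $\bar z$ divides the pairs into
\begin{equation*}
\begin{aligned}
\alpha&=\{i\,|\,G_i(\bar z)=0<H_i(\bar z)\},\\
\gamma&=\{i\,|\,H_i(\bar z)=0<G_i(\bar z)\},\\
\beta&=\{i\,|\,G_i(\bar z)=H_i(\bar z)=0\}.
\end{aligned}
\end{equation*}
Let $\Lambda(\bar z)$ be the polyhedron of weak stationarity multipliers. Its elements $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$ solve
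\begin{equation}\label{lagr}
\lambda_0\nabla f(z)+\nabla g(z)\lambda^g+\nabla h(z)\lambda^h-\nabla G(z)\lambda^G-\nabla H(z)\lambda^H=0
\end{equation}
with $z=\bar z$ and $\lambda_0=1$, and they satisfy
\begin{equation}\label{weak}
\lambda^g\ge0,\qquad \lambda_i^g=0\ \ (i\notin I_g(\bar z)),\qquad \lambda^G_\gamma=0,\qquad \lambda^H_\alpha=0 .
\end{equation}

\subsection{Stationarity Conditions and Constraint Qualifications}

Each partition $(\beta_1,\beta_2)$ of $\beta$ defines a branch problem NLP$_{(\beta_1,\beta_2)}$. In it, the complementarity constraints are replaced by
\begin{equation*}
G_{\alpha\cup\beta_1}(z)=0,\quad H_{\beta_1}(z)\ge0,\qquad
H_{\gamma\cup\beta_2}(z)=0,\quad G_{\beta_2}(z)\ge0 .
\end{equation*}
The point $\bar z$ is
\begin{itemize}
\item B-stationary, if $\nabla f(\bar z)^Td\ge0$ on the tangent cone of the feasible set;
\item a KKT point of NLP$_{(\beta_1,\beta_2)}$, if some $\lambda\in\Lambda(\bar z)$ has $\lambda^H_{\beta_1}\ge0$ and $\lambda^G_{\beta_2}\ge0$;
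\item piecewise M-stationary \cite{WB}, if every branch has a KKT multiplier such that, for each $i\in\beta$, either $\lambda_i^G,\lambda_i^H\ge0$ or $\lambda_i^G\lambda_i^H=0$.
\end{itemize}
Piecewise M-stationarity implies B-stationarity, because the linearized cones of the branches cover the tangent cone.

MPCC-MFCQ holds at $\bar z$ if $\lambda=0$ is the only solution of (\ref{lagr})--(\ref{weak}) with $z=\bar z$ and $\lambda_0=0$. MPCC-LICQ asks the same without the restriction $\lambda^g\ge0$. Under MPCC-LICQ, a B-stationary point is S-stationary, that is, one multiplier serves all branches. Under MPCC-MFCQ, different branches may need different multipliers.

\subsection{Degeneracy}

Regularization methods approximate (\ref{mpcc}) by a sequence of nonlinear programs (NLPs), and their limits are hard to classify when $\beta\ne\emptyset$. Fukushima and Pang \cite{FP} obtained B-stationary limits of a smoothing method from second-order necessary conditions, MPCC-LICQ, and asymptotic weak nondegeneracy. Scholtes \cite{Sch} and Lin and Fukushima \cite{LF} obtained them for relaxation methods, with upper level strict complementarity in place of the last assumption. The recent disjunctive regularization of L\"ammel and Shikhman \cite[Corollary 3.2]{LS} needs no second-order condition, but it retains MPCC-LICQ and nonvanishing biactive multipliers. Under MPCC-MFCQ or weaker conditions, the standard results give only C- or M-stationarity \cite{HKS,KS}, both of which allow descent directions.

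B-stationarity without MPCC-LICQ has been reached by methods that handle the branches explicitly. Nurkanovi\'c and Leyffer \cite{NL} alternate between branch problems and linear programs with complementarity constraints (LPCCs), and they prove convergence under MPCC-MFCQ. Hu et al.\ \cite{HLZZ} use randomized branch selection for linear and quadratic problems. Birgin and Mart\'inez \cite{BM} search over swaps in bound-constrained problems.

Wang and Biegler \cite{bounding} proposed a Bounding Algorithm that smooths each pair and shifts the smoothed constraint according to the sign of its multiplier. In \cite[Theorem 4.2 and Corollary 4.4]{WB} they state that a second-order condition makes its limits piecewise M-stationary, in particular under MPCC-MFCQ. This raises the question of which rules for choosing the shifts and smoothing factors have that property. We show that none has it, including theirs, and that a modified objective does. To our knowledge, this gives the first regularization method whose limits are B-stationary under MPCC-MFCQ, whether or not they are S-stationary.

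\subsection{Outline}

Section \ref{sec:no} proves the negative answer (Theorem \ref{thm:no}). Section \ref{sec:alg} introduces the modified method. Section \ref{sec:conv} proves that its limits are piecewise M-stationary (Theorem \ref{thm:main}), and that every strict local minimizer satisfying MPCC-MFCQ is such a limit (Theorem \ref{thm:attract}). Section \ref{sec:ex} examines the assumptions through examples. As in \cite{WB}, the subproblems are solved exactly and convergence of the iterates is a hypothesis. We make no claim about numerical performance.

\section{Limitation of Smoothing and Shifting}\label{sec:no}

\subsection{Brief Review of the Bounding Scheme}

The subproblem BA($\epsilon$) of \cite{bounding,WB} replaces the $i$th complementarity constraint by $\Phi_i^\epsilon(z)+p_i=0$, where $p_i\in\{0,\epsilon/2\}$ and
\begin{equation*}
\Phi_i^\epsilon=\tfrac12\Bigl(G_i+H_i-\sqrt{(G_i-H_i)^2+\epsilon^2}\Bigr).
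\end{equation*}
With $\tilde G_i=G_i+p_i$ and $\tilde H_i=H_i+p_i$, this constraint is equivalent to
\begin{equation}\label{hyp}
\tilde G_i>0,\qquad \tilde H_i>0,\qquad \tilde G_i\tilde H_i=\epsilon^2/4 .
\end{equation}
At points that satisfy it,
\begin{equation}\label{grad}
\nabla\Phi_i^\epsilon=\theta_i\nabla G_i+(1-\theta_i)\nabla H_i,\qquad
\theta_i=\tilde H_i/(\tilde G_i+\tilde H_i).
\end{equation}
The negative result covers a much larger family.

\begin{definition}
An $\eta$-smoothing of (\ref{mpcc}) replaces the $i$th complementarity constraint by $G_i+H_i=\varphi_i(G_i-H_i)$. Here each $\varphi_i:\mathbb R\to\mathbb R$ is $C^1$, strictly convex, and symmetric about its minimizer $c_i$, and $\bigl|\varphi_i(s)-|s|\bigr|\le\eta$ for all $s$.
\end{definition}

BA($\epsilon$) is the case $\varphi_i(s)=\sqrt{s^2+\epsilon^2}-2p_i$. The definition also allows a different smoothing factor for each pair, separate shifts of either sign for $G_i$ and $H_i$, and other functions such as the log-exponential one of \cite{CM}.

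\subsection{Failure for Every Choice of Parameters}

Consider the following LPCC in $z=(r,x,y,w)\in\mathbb R^{1+3m}$:
\begin{equation}\label{trap}
\begin{aligned}
\min\quad &f(z)=(m-1)r-\sum_{i=1}^m(x_i-y_i)+4\sum_{i=1}^m w_i\\
{\rm s.t.}\quad &-w_i\le x_i+y_i-r\le w_i,\qquad 0\le x_i\perp y_i\ge0,\qquad i=1,\dots,m .
\end{aligned}
\end{equation}
MPCC-MFCQ holds at the origin, since increasing $w$ makes the ordinary inequalities strict. The origin is not B-stationary, because $f=-r$ on the feasible ray $x_i=r\ge0$, $y=w=0$.

\begin{thm}\label{thm:no}
Let $m=3$. Take any $\eta$-smoothing of (\ref{trap}), and add to its objective any $C^1$ function $e$ with $\|\nabla e\|_\infty\le1/20$ everywhere. The resulting NLP has a local minimizer $z^*$ with $\|z^*\|_\infty\le15\eta$, and NLP-LICQ holds at $z^*$.
\end{thm}

\begin{proof}
\emph{A feasible curve.}
Put $s_i=x_i-y_i$. The smoothed constraint gives $x_i=(\varphi_i(s_i)+s_i)/2$ and $y_i=(\varphi_i(s_i)-s_i)/2$. The derivative $\varphi_i'$ increases strictly from $-1$ to $1$, so
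\begin{equation}\label{speed}
|{\rm d}x_i/{\rm d}s_i|+|{\rm d}y_i/{\rm d}s_i|=1 .
\end{equation}
For $r>r_0=\max_i\min\varphi_i$, define $a_i(r)>0$ by $\varphi_i(c_i\pm a_i(r))=r$. One of these two arguments has absolute value $a_i(r)+|c_i|$, and hence
\begin{equation}\label{aest}
\bigl|a_i(r)+|c_i|-r\bigr|\le\eta .
\end{equation}
Each $a_i'=1/\varphi_i'(c_i+a_i)$ is continuous and decreases strictly to $1$, and $\max_ia_i'(r)\to\infty$ as $r\downarrow r_0$. After renumbering the pairs, there is therefore an $r_1>r_0$ with
\begin{equation*}
3=a_1'(r_1)\ge a_2'(r_1)\ge a_3'(r_1).
\end{equation*}
By convexity and (\ref{aest}),
\begin{equation*}
r_1-\eta\le r_1-\min\varphi_1\le a_1(r_1)/3\le(r_1+\eta)/3 .
\end{equation*}
Since also $r_0\ge-\eta$, we have $-\eta<r_1\le2\eta$. For $r\ge r_1$, let $z(r)$ be the feasible point with $w=0$ and
\begin{equation*}
s_1(r)=c_1+a_1(r),\qquad s_2(r)=c_2+a_2(r),\qquad s_3(r)=c_3-a_3(r).
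\end{equation*}

\emph{A minimizer on the curve.}
Let $F(r)=(f+e)(z(r))$. By (\ref{speed}), $\|z'(r)\|_1=1+\sum_ia_i'(r)\le10$, so $e$ contributes at most $1/2$ to $|F'|$. Thus
\begin{equation*}
F'(r_1)\le2-a_1'(r_1)-a_2'(r_1)+a_3'(r_1)+\tfrac12\le-\tfrac12 .
\end{equation*}
By (\ref{aest}), each $a_i(r)-a_i(r_1)$ is within $2\eta$ of $r-r_1$, which gives
\begin{equation*}
F(r)-F(r_1)\ge\tfrac12(r-r_1)-6\eta .
\end{equation*}
Hence $F$ attains its minimum over $[r_1,\infty)$ at some $r^*\in(r_1,r_1+12\eta)$. Set $z^*=z(r^*)$. From $|r^*|\le14\eta$ and $|s_i(r^*)|\le r^*+\eta$ we get $\|z^*\|_\infty\le15\eta$.

\emph{Local minimality.}
Because $r^*>r_1$, we have $|\varphi_i'|>1/3$ near $s_i(r^*)$. A feasible point $z=(r,x,y,w)$ near $z^*$ therefore satisfies
\begin{equation*}
w_i\ge|\varphi_i(s_i)-r|\ge|s_i-s_i(r)|/3 .
\end{equation*}
It follows that $f(z)-f(z(r))\ge\sum_iw_i$ and, by (\ref{speed}), that $\|z-z(r)\|_1\le4\sum_iw_i$. Consequently $(f+e)(z)\ge F(r)+\frac45\sum_iw_i\ge F(r^*)$.

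Finally, write $t_i=x_i+y_i$. The nine active gradients span the same space as $\nabla w_i$, $\nabla(t_i-r)$, and $\nabla t_i-\varphi_i'\nabla s_i$ for $i=1,2,3$. These vectors are independent because $\varphi_i'\ne0$ at $z^*$.
\end{proof}

At $z^*$ the reduced Hessian of the Lagrangian is positive semidefinite. With $e=0$, the Bounding Algorithm may return $z^*$ in every iteration, so Theorem 4.2 and Corollary 4.4(ii) of \cite{WB} do not hold as stated. Their proofs use a tangent direction that moves one pair and fixes the others, whereas the tangent line at $z^*$ moves all three pairs.

The problem (\ref{trap}) is fixed before the parameters are chosen, so adaptive and random rules fail as well. Moreover, multiplying $f$ by $20L$ extends the theorem to all $e$ with $\|\nabla e\|_\infty\le L$. A correction of the objective can thus succeed on all problems only if its gradients have no common bound.

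\section{A Logarithmic Bounding Method}\label{sec:alg}

\subsection{Algorithm}

For a partition $J=(J_1,J_2)$ of $\{1,\dots,m\}$, set
\begin{equation*}
P(z)=\sum_{i\in J_1}\log\Bigl(1+\frac{G_i(z)}{\epsilon}\Bigr)+\sum_{i\in J_2}\log\Bigl(1+\frac{H_i(z)}{\epsilon}\Bigr).
\end{equation*}
With a weight $\mu>0$ and shifts $p\in\{0,\epsilon/2\}^m$, the new subproblem is
\begin{equation*}
\begin{aligned}
{\rm LBA}(\epsilon,\mu,J):\quad\min\quad &f(z)+\mu P(z)&{\rm multipliers}\\
{\rm s.t.}\quad &g(z)\le0,&u^g\\
&h(z)=0,&u^h\\
&\Phi_i^\epsilon(z)+p_i=0,\ i=1,\dots,m.&u_i^\Phi
\end{aligned}
\end{equation*}
Its Lagrangian is $\mathcal L=f+\mu P+g^Tu^g+h^Tu^h-(\Phi^\epsilon+p)^Tu^\Phi$. By (\ref{hyp}), feasible points have $G_i,H_i>-\epsilon/2$, so the objective is $C^2$ near them. The function $\log(1+\cdot/\epsilon)$ is borrowed from sparse optimization \cite{CWB}.

\begin{definition}
A KKT point $z$ of LBA$(\epsilon,\mu,J)$ is a second-order point if, for every $d$ orthogonal to all active constraint gradients, some KKT multiplier $u$ satisfies $d^T\nabla_{zz}\mathcal L(z,u)d\ge0$.
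\end{definition}

Every local minimizer at which NLP-MFCQ holds is a second-order point \cite[Theorem 3.45]{BS}. We require the parameters to satisfy
\begin{equation}\label{sched}
\mu_k\to0,\qquad \epsilon_k/\mu_k^N\to0\quad\text{for every }N\in\mathbb N .
\end{equation}
The algorithm below meets this requirement. It also has $\mu_k\log(1/\epsilon_k)\to0$, so the added term vanishes uniformly on bounded parts of the feasible sets.

\renewcommand{\thealgorithm}{}
\begin{algorithm}[ht]
\caption{A Logarithmic Bounding Algorithm for MPCCs}
\begin{algorithmic}[0]
\STATE \textbf{Initialization:} Choose $\epsilon_1>0$ and $\kappa\in(0,1)$, and set $p^1=0$.
\STATE \textbf{Main loop:} For $k=1,2,\dots$, carry out these steps.
\begin{enumerate}
\item Set $\mu_k=k^{-2}$. Choose $J^k$ by cycling through all partitions, or by tossing a fair coin for each pair.
\item Compute a second-order point $z^k$ of LBA$(\epsilon_k,\mu_k,J^k)$ with shifts $p^k$.
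\item Set $\epsilon_{k+1}=\kappa\epsilon_k$. Choose $p^{k+1}\in\{0,\epsilon_{k+1}/2\}^m$ by any rule, for example the sign test of \cite{bounding}.
\end{enumerate}
\end{algorithmic}
\end{algorithm}

At a feasible point $\bar z$, write NLP$_J$ for NLP$_{(J_1\cap\beta,\,J_2\cap\beta)}$. The algorithm itself never uses $\beta$. Since $\Phi_i^\epsilon$ is symmetric in $G_i$ and $H_i$, we may exchange these two functions for $i\in J_1$. \emph{In every argument about one fixed partition, we therefore take $J_1=\emptyset$.}

\subsection{Multiplier Estimates}

By (\ref{grad}), the equation $\nabla_z\mathcal L=0$ is (\ref{lagr}) with $\lambda_0=1$, $\lambda^g=u^g$, $\lambda^h=u^h$, and
\begin{equation}\label{est}
\lambda_i^G=\theta_iu_i^\Phi,\qquad
\lambda_i^H=(1-\theta_i)u_i^\Phi-\frac{\mu}{H_i+\epsilon}.
\end{equation}
We call $\lambda$ a \emph{multiplier estimate}. Eliminating $u_i^\Phi$ gives
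\begin{equation}\label{bal}
\tilde G_i\lambda_i^G-\tilde H_i\lambda_i^H=\frac{\mu\tilde H_i}{H_i+\epsilon}\in(0,\mu).
\end{equation}
We also note from (\ref{hyp}) that, at feasible points,
\begin{equation}\label{side}
H_i\le G_i\quad\Longrightarrow\quad\tfrac12<1+H_i/\epsilon\le\tfrac32 .
\end{equation}

\begin{lem}\label{lem:mult}
Let $z^k\to\bar z$, where $z^k$ is feasible for LBA$(\epsilon_k,\mu_k,J^k)$ and $\epsilon_k,\mu_k\to0$. Then $\bar z$ is feasible for (\ref{mpcc}). Suppose that $(\lambda_0^k,\lambda^k)$ solves (\ref{lagr}) at $z^k$, that $\lambda_0^k\ge0$, that $\lambda^{g,k}\ge0$ vanishes outside $I_g(z^k)$, and that
\begin{equation*}
|\tilde G_i(z^k)\lambda_i^{G,k}-\tilde H_i(z^k)\lambda_i^{H,k}|\le\lambda_0^k\mu_k,\qquad i\notin\beta .
\end{equation*}
\begin{enumerate}[label=(\roman*)]
\item Every accumulation point of $(\lambda_0^k,\lambda^k)$ satisfies (\ref{lagr})--(\ref{weak}) at $\bar z$.
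\item If MPCC-MFCQ holds at $\bar z$, there is an $M$ with $\|\lambda^k\|_\infty\le M\lambda_0^k$ for all large $k$.
\end{enumerate}
\end{lem}

\begin{proof}
Feasibility follows from (\ref{hyp}). For $i\in\alpha$ we have $\tilde G_i(z^k)\to0$ and $\tilde H_i(z^k)\to H_i(\bar z)>0$. Hence $\lambda_i^{H,k}\to0$ along any subsequence on which $(\lambda_0^k,\lambda^k)$ converges. The case $i\in\gamma$ is symmetric, and the remaining conditions in (i) follow by continuity.

If (ii) fails, then $\lambda^k\ne0$ and $\lambda_0^k/\|\lambda^k\|_\infty\to0$ along a subsequence. Divide by $\|\lambda^k\|_\infty$ and apply (i). This gives a nonzero solution with $\lambda_0=0$, contrary to MPCC-MFCQ.
\end{proof}

By (\ref{bal}), MPCC-MFCQ thus makes the multiplier estimates bounded, although $u^\Phi$ itself may be unbounded.

\subsection{Tame Data}

We call the data \emph{tame} at $\bar z$ if their restrictions to an open ball around $\bar z$ are definable in one polynomially bounded o-minimal structure on the real field. This holds if they are real analytic near $\bar z$, and also if they are semialgebraic. We use the following facts \cite{DM}.
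\begin{enumerate}[label=(T\arabic*)]
\item Sets described by first-order formulas in definable functions and their derivatives are definable. Semialgebraic functions are definable.
\item A definable family of nonempty sets has a definable selection.
\item Given a definable map on $D\subseteq(0,1)^2$, the square has a finite cylindrical decomposition into definable $C^2$ cells, such that $D$ is a union of cells and the map is $C^2$ on each of those.
\item A positive definable function $\bar\epsilon$ on an interval $(0,a)$ satisfies $\bar\epsilon(\mu)>\mu^N$ for some $N\in\mathbb N$ and all small $\mu$.
\end{enumerate}

\section{Convergence of the Logarithmic Bounding Method}\label{sec:conv}

\subsection{Identification of the Prescribed Branch}

A pair with $H_i\ge G_i$ lies on the side that $P$ penalizes. The next lemma keeps all such pairs a fixed distance away from biactivity. Lower bounds for nonzero components are known for concave penalties \cite{CXY}, but those bounds tend to zero with the weight. The bound here is independent of $\mu$. Its proof uses a local form of the classical fact that a penalty term does not increase when its weight increases \cite{FM}.

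\begin{lem}\label{lem:gap}
Let the data be tame at $\bar z$, let $J_1=\emptyset$, and let $M\ge1$. There are a closed ball $B$ around $\bar z$ and constants $c>0$, $\bar\mu\in(0,1)$, $N\in\mathbb N$ with the following property. Suppose that $0<\mu\le\bar\mu$ and $0<\epsilon\le\mu^N$, and that $z\in B$ is a second-order point of LBA$(\epsilon,\mu,J)$ having a multiplier estimate with $\|\lambda\|_\infty\le M$. Then, for each $i$,
\begin{equation*}
H_i(z)<G_i(z)\qquad\text{or}\qquad H_i(z)+\epsilon\ge c .
\end{equation*}
\end{lem}

\begin{proof}
Take $B$ inside the ball on which the data are definable. Fix a vector $\hat p\in\{0,\frac12\}^m$ and index sets $I$ and $Y$. There are finitely many such choices, so it suffices to find constants for each one. Let $S$ be the set of $(\mu,\epsilon,z)\in(0,1)^2\times B$ such that
\begin{itemize}
\item $z$ is a second-order point of LBA$(\epsilon,\mu,J)$ with $p=\epsilon\hat p$;
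\item $z$ has a multiplier estimate with $\|\lambda\|_\infty\le M$;
\item $I_g(z)=I$ and $\{i\,|\,H_i(z)\ge G_i(z)\}=Y$.
\end{itemize}
The logarithm enters these conditions only through its derivatives, which are rational. Hence $S$ is definable by (T1), and so is the function
\begin{equation*}
\Pi(\epsilon,z)=\prod_{i\in Y}\bigl(H_i(z)+\epsilon\bigr)\prod_{i\notin Y}\Bigl(1+\frac{H_i(z)}{\epsilon}\Bigr).
\end{equation*}
On $S$ we have $\log\Pi=P+|Y|\log\epsilon$. By (\ref{side}) and the compactness of $B$, all factors of $\Pi$ are positive and uniformly bounded above on $S$. It is therefore enough to bound $\Pi$ away from zero.

\emph{A bound that depends on $\mu$.}
For $i\in Y$ we have $\tilde G_i\le\tilde H_i$. The left side of (\ref{bal}) is then at most $2M\tilde H_i$, so $H_i+\epsilon\ge\mu/(2M)$. The other factors exceed $1/2$ by (\ref{side}). Thus
\begin{equation}\label{crude}
\Pi(\epsilon,z)\ge\Bigl(\frac{\mu}{2M}\Bigr)^m\qquad\text{on }S .
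\end{equation}

\emph{A smooth selection.}
Let $D$ be the projection of $S$ onto the $(\mu,\epsilon)$-plane. By (\ref{crude}), the infimum of $\Pi$ over each fiber of $S$ is positive. So (T2) gives a definable map $\hat z$ on $D$, with graph in $S$, such that
\begin{equation}\label{near}
\Pi(\epsilon,\hat z(\mu,\epsilon))\le2\,\Pi(\epsilon,z)\qquad\text{for all }(\mu,\epsilon,z)\in S .
\end{equation}
Apply (T3) to $\hat z$. The lowest cell over the first interval of the $\mu$-axis is an open set
\begin{equation*}
C=\{(\mu,\epsilon)\,|\,0<\mu<a,\ 0<\epsilon<\bar\epsilon(\mu)\}.
\end{equation*}
By (T4), there are $\bar\mu$ and $N$ such that $C$ contains
\begin{equation*}
W=\{(\mu,\epsilon)\,|\,0<\mu\le\bar\mu,\ 0<\epsilon\le\mu^N\}.
\end{equation*}
If $C$ is disjoint from $D$, there is nothing to prove. Otherwise $C\subseteq D$, and $\hat z$ is $C^2$ on $C$.

\emph{Monotonicity in $\mu$.}
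Let $(\mu,\epsilon)\in W$. Then $(t,\epsilon)\in W$ for all $t\in[\mu,\bar\mu]$. Keep $\epsilon$ fixed and put
\begin{equation*}
z(t)=\hat z(t,\epsilon),\qquad A(t)=f(z(t)),\qquad Q(t)=P(z(t)).
\end{equation*}
The constraints do not depend on the weight, and the same constraints are active along the whole curve. Hence $z'(t)$ is orthogonal to the active gradients. For the same reason, if $u$ is any KKT multiplier of LBA$(\epsilon,t,J)$ at $z(t)$, the Lagrangian of that problem satisfies $\mathcal L(z(s),u)=A(s)+tQ(s)$ for all $s$ near $t$. Differentiate at $s=t$ and use $\nabla_z\mathcal L(z(t),u)=0$ to obtain
\begin{equation*}
A'(t)+tQ'(t)=0,\qquad A''(t)+tQ''(t)=z'(t)^T\nabla_{zz}\mathcal L(z(t),u)\,z'(t).
\end{equation*}
The last expression is nonnegative for some $u$, because $z(t)$ is a second-order point. The first identity holds for every $t$, and differentiating it yields
\begin{equation*}
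Q'(t)=-A''(t)-tQ''(t)\le0 .
\end{equation*}
So $\Pi(\epsilon,z(t))$ is nonincreasing in $t$.

\emph{A uniform bound.}
Let $(\mu,\epsilon,z)\in S$ with $(\mu,\epsilon)\in W$. By (\ref{near}), monotonicity, and (\ref{crude}) at the fixed weight $\bar\mu$,
\begin{equation*}
2\,\Pi(\epsilon,z)\ge\Pi(\epsilon,\hat z(\mu,\epsilon))\ge\Pi(\epsilon,\hat z(\bar\mu,\epsilon))\ge\Bigl(\frac{\bar\mu}{2M}\Bigr)^m . \qedhere
\end{equation*}
\end{proof}

The only direction tested in this proof is $z'(t)$, which is tangent to the constraints by construction. This is why no linear independence is needed.

\begin{thm}\label{thm:branch}
Fix a partition $J$, and let (\ref{sched}) hold. Let $z^k\to\bar z$, where $z^k$ is a second-order point of LBA$(\epsilon_k,\mu_k,J)$ with any shifts $p^k\in\{0,\epsilon_k/2\}^m$. Assume that the data are tame at $\bar z$. Assume also that MPCC-MFCQ holds at $\bar z$ or, more generally, that the $z^k$ have bounded multiplier estimates $\lambda^k$. Then $\bar z$ is a KKT point of NLP$_J$.
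\end{thm}

\begin{proof}
By Lemma \ref{lem:mult}, we may pass to a subsequence with $\|\lambda^k\|_\infty\le M$ for some $M\ge1$ and $\lambda^k\to\bar\lambda\in\Lambda(\bar z)$. By (\ref{sched}), Lemma \ref{lem:gap} applies for large $k$. Let $i\in\beta$. Since $H_i(z^k)+\epsilon_k\to0$, the lemma gives $H_i(z^k)<G_i(z^k)$. Then (\ref{bal}), (\ref{side}), and $\mu_k/\epsilon_k\to\infty$ imply
\begin{equation*}
\tilde G_i(z^k)\lambda_i^{G,k}\ge\tilde H_i(z^k)\Bigl(\frac{2\mu_k}{3\epsilon_k}-M\Bigr)>0
\end{equation*}
for large $k$. Hence $\bar\lambda_\beta^G\ge0$, which is the KKT sign condition when $J_1=\emptyset$.
\end{proof}

\subsection{Convergence to Piecewise M-Stationary Points}

\begin{thm}\label{thm:main}
Let (\ref{sched}) hold, and let $z^k\to\bar z$, where $z^k$ is a second-order point of LBA$(\epsilon_k,\mu_k,J^k)$. Assume that the data are tame at $\bar z$, and that MPCC-MFCQ holds at $\bar z$ or the multiplier estimates are bounded. If every partition occurs infinitely often among the $J^k$, then $\bar z$ is piecewise M-stationary and B-stationary.
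\end{thm}

The condition on $J^k$ holds for the cyclic rule, and it holds almost surely for coin tosses.

\begin{proof}
Apply Theorem \ref{thm:branch} to the subsequence belonging to each partition. This shows that $\bar z$ is a KKT point of every branch, and so it is B-stationary.

The remaining implication is known; see \cite[Theorem 2.3]{WB} and Harder \cite{Ha1,Ha2}. We include a proof based on Harder's idea of combining the branch multipliers. For each $v\in\{0,1\}^\beta$, choose $\lambda(v)\in\Lambda(\bar z)$ with $\lambda_i^H(v)\ge0$ if $v_i=0$, and $\lambda_i^G(v)\ge0$ if $v_i=1$. Multilinear interpolation extends $\lambda$ to a continuous map $[0,1]^\beta\to\Lambda(\bar z)$ with the same two properties. Given $(\beta_1,\beta_2)$, Brouwer's theorem provides a point $v$ with
\begin{equation*}
v_i={\rm proj}_{[0,1]}\bigl(v_i+\lambda_i^H(v)\bigr)\ \ (i\in\beta_1),\qquad
v_i={\rm proj}_{[0,1]}\bigl(v_i-\lambda_i^G(v)\bigr)\ \ (i\in\beta_2).
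\end{equation*}
Let $i\in\beta_1$. If $\lambda_i^H(v)<0$, then $v_i=0$, which is impossible. If $\lambda_i^H(v)>0$, then $v_i=1$ and so $\lambda_i^G(v)\ge0$. The case $i\in\beta_2$ is symmetric. Thus $\lambda(v)$ is the required multiplier for this branch.
\end{proof}

The hypotheses on the sequence can be weakened in two ways.

\begin{cor}
Let (\ref{sched}) hold, and let $z^k$ be a second-order point of LBA$(\epsilon_k,\mu_k,J^k)$. Let $\bar z$ be an accumulation point at which the data are tame and MPCC-MFCQ holds. Then $\bar z$ is piecewise M-stationary in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item The $J^k$ cycle through all partitions, and $z^{k+1}-z^k\to0$.
\item We have $z^k\to\bar z$, and every assignment of at most $\rho+1$ pairs to $J_1$ and $J_2$ occurs in infinitely many $J^k$, where $\rho=\dim\Lambda(\bar z)$.
\end{enumerate}
\end{cor}

\begin{proof}
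(i) Take a subsequence converging to $\bar z$, and add to each of its terms the next $2^m-1$ iterates. Theorem \ref{thm:main} applies to the enlarged subsequence.

(ii) The KKT sign conditions of a branch define $|\beta|$ convex subsets of $\Lambda(\bar z)$. By Theorem \ref{thm:branch}, any $\rho+1$ or fewer of them intersect. By Helly's theorem, all of them intersect. Now conclude as in Theorem \ref{thm:main}.
\end{proof}

With coin tosses, each assignment in (ii) appears in a given iteration with probability at least $2^{-\rho-1}$, whatever the value of $m$. Under MPCC-LICQ we have $\rho=0$, and it suffices to alternate between $J_1=\emptyset$ and $J_2=\emptyset$.

\subsection{Attraction to Strict Local Minimizers}

The following converse shows that the convergent sequences in Theorem \ref{thm:main} exist. It does not need tameness.

\begin{thm}\label{thm:attract}
Let MPCC-MFCQ hold at a feasible point $\bar z$, and let (\ref{sched}) hold.
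\begin{enumerate}[label=(\roman*)]
\item Suppose that $\bar z$ is a strict local minimizer of NLP$_J$. Then, for any shifts and all large $k$, LBA$(\epsilon_k,\mu_k,J)$ has a local minimizer $z^k$ that is a second-order point, with $z^k\to\bar z$.
\item If $\bar z$ is a strict local minimizer of (\ref{mpcc}), the same holds for every sequence of partitions $J^k$.
\end{enumerate}
\end{thm}

\begin{proof}
There are finitely many partitions, so (ii) follows from (i).

\emph{A restricted problem.}
Choose a closed ball $B$ around $\bar z$ in which $\bar z$ is the only global minimizer of NLP$_J$, and on which $H_i>|G_i|$ for $i\in\alpha$ and $G_i>|H_i|$ for $i\in\gamma$. Let $X_k$ be the compact set of points in $B$ that are feasible for LBA$(\epsilon_k,\mu_k,J)$ and satisfy $H_\beta\le G_\beta$. Consider the system $g\le0$, $h=0$, together with
\begin{equation*}
\tilde G_i=\frac{\epsilon^2}{4\tilde H_i}\ \ (i\in\alpha),\qquad
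\tilde H_i=\frac{\epsilon^2}{4\tilde G_i}\ \ (i\in\gamma),\qquad
\tilde G_i=\tilde H_i=\frac\epsilon2\ \ (i\in\beta).
\end{equation*}
It is $C^1$ in $(z,\epsilon,p)$ near $(\bar z,0,0)$, and it satisfies MFCQ at $\bar z$ for $(\epsilon,p)=0$. By Robinson's stability theorem \cite{Ro}, such a system has solutions tending to $\bar z$ as $(\epsilon,p)\to0$. Hence ${\rm dist}(\bar z,X_k)\to0$.

Let $z^k$ minimize $f+\mu_kP$ over $X_k$. By (\ref{side}), $P=|\alpha|\log(1/\epsilon_k)+O(1)$ uniformly on $X_k$, so $\limsup f(z^k)\le f(\bar z)$. Every accumulation point of $\{z^k\}$ is feasible for NLP$_J$. Therefore $z^k\to\bar z$.

\emph{Inactivity of the restrictions.}
For large $k$, the point $z^k$ is interior to $B$. Take any nonzero Fritz John vector $(\lambda_0,u,\zeta)$ of the restricted problem at $z^k$. Here $\zeta_i\ge0$ belongs to $H_i-G_i\le0$ for $i\in\beta$, and we set $\zeta_i=0$ otherwise. Then (\ref{lagr}) holds with $\lambda^g=u^g$, $\lambda^h=u^h$, and
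\begin{equation*}
\lambda_i^G=\theta_iu_i^\Phi+\zeta_i,\qquad
\lambda_i^H=(1-\theta_i)u_i^\Phi-\zeta_i-\frac{\lambda_0\mu_k}{H_i+\epsilon_k}.
\end{equation*}
Lemma \ref{lem:mult}(ii) gives $\|\lambda\|_\infty\le M\lambda_0$ for large $k$. If $\lambda_0=0$, then $\lambda=0$, which forces $u=0$ and $\zeta=0$. So $\lambda_0>0$, and we normalize it to $1$.

If $H_i(z^k)=G_i(z^k)$ for some $i\in\beta$, then $\theta_i=1/2$, and (\ref{side}) gives
\begin{equation*}
2M\ge\lambda_i^G-\lambda_i^H\ge2\mu_k/(3\epsilon_k).
\end{equation*}
This is false for large $k$. Thus the restrictions are inactive, and $z^k$ is a local minimizer of LBA$(\epsilon_k,\mu_k,J)$. Since no Fritz John vector has $\lambda_0=0$, NLP-MFCQ holds and $z^k$ is a second-order point.
\end{proof}

For instance, the solution of \emph{scholtes4} (see \cite[Section 2.2.1]{WB}) is a strict minimizer satisfying MPCC-MFCQ, and it is not S-stationary. Theorems \ref{thm:main} and \ref{thm:attract} both apply to it.

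\section{Illustrative Examples}\label{sec:ex}

MPCC-MFCQ holds at the origin in each example. The last three have one pair $G=x$, $H=y$, and they use $p=0$.

\subsection{An Omitted Partition}

This example shows that Theorem \ref{thm:main} needs all $2^m$ partitions. Consider (\ref{trap}) with any $m$, on a branch with $j=|\beta_1|\ge1$. There $x_i-y_i=\mp(x_i+y_i)$ according as $i\in\beta_1$ or $i\in\beta_2$. Hence
\begin{equation*}
f\ge(2j-1)r+3\sum_iw_i,\qquad w_i\ge\max\{0,-r\}.
\end{equation*}
So $f>0$ on this branch except at the origin. By Theorem \ref{thm:attract}(i), any sequence of partitions that avoids $J_1=\emptyset$ admits local minimizers converging to the origin, which is not B-stationary. Exchanging the members of suitable pairs treats any other omitted partition.

\subsection{Parameters Related by a Fixed Power}

This example shows that (\ref{sched}) cannot be replaced in Theorem \ref{thm:branch} by $\epsilon=\mu^q$ for any fixed integer $q\ge2$. On $xy=\epsilon^2/4$, the function $-x-y+\mu P$ equals
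\begin{equation*}
F(y)=-\frac{\epsilon^2}{4y}-y+\mu\log\Bigl(1+\frac y\epsilon\Bigr).
\end{equation*}
With $y=\mu a$, the equation $F'(y)=0$ reads
\begin{equation*}
\frac{\mu^{2q-2}}{4a^2}-1+\frac1{a+\mu^{q-1}}=0 .
\end{equation*}
The implicit function theorem gives an analytic solution $a(\mu)$ with $a(0)=1$. These stationary points therefore lie on an analytic curve $x=\xi(y)$, where $\xi(y)=y^{2q-1}/4+O(y^{2q})$. Now consider
\begin{equation*}
\min\ -x-y+w/2\qquad{\rm s.t.}\quad-w\le x-\xi(y)\le w,\quad0\le x\perp y\ge0 .
\end{equation*}
Its subproblem reduces to minimizing $F(y)+\frac12|\epsilon^2/(4y)-\xi(y)|$. At $y=\mu a(\mu)$ we have $F'=0$, and the expression inside the absolute value has a simple zero. These points are thus strict local minimizers. They tend to the origin, where $(x,y,w)=(1,0,1)$ is a descent direction of the prescribed branch.

\subsection{A Hessian That Is Only Bounded Below}

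This example shows that, in Theorem \ref{thm:branch}, nonnegative curvature cannot be weakened to the lower bound used in \cite{WB}. Let $f=-x-y^2$ and assume (\ref{sched}). The reduced objective has derivative $\epsilon^2/(4y^2)-2y+\mu/(y+\epsilon)$. This vanishes at a point $y\sim\sqrt{\mu/2}$, where the second derivative tends to $-4$. These KKT points converge to the origin, which is not a KKT point of the branch $y=0$.

\subsection{Smooth Data That Are Not Tame}

This example shows that $C^\infty$ data are not enough for Theorem \ref{thm:main}. Let $f=-x+e^{-1/y^2}\sin^2(1/y)$, with $f(x,0)=-x$. Every point $(0,1/(j\pi))$, $j=1,2,\dots$, is a strict local minimizer of the MPCC. By Theorem \ref{thm:attract}(ii), each is a limit of local minimizers of the subproblems. A diagonal sequence converges to the origin, which is not B-stationary. The same argument applies to any regularization whose local minimizers approximate every strict local minimizer.

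\end{document}
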